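# Joint Estimation of Multiple Precision Matrices in Polynomial Time: The Optimal Spectral-Norm Exponent under Hypergraph Planted Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of the benefit of a shared graph is available to computationally efficient estimators. There are $K$ independent mean-zero Gaussian samples of size $m$ in dimension $p$. Their precision matrices have eigenvalues bounded away from zero and infinity, and are supported on one unknown graph of maximum degree at most $d$. The loss is the spectral-norm error averaged over the groups. Let $r(t)^2=\min\{m,\,d^2,\,p,\,d+d\sqrt{p/t}\}/m$. We give a polynomial-time estimator whose risk is at most $r(K/p)$, up to a logarithmic factor. If the hypergraph planted clique conjecture holds for every fixed uniformity, and $d$, $K$ and $m$ grow as powers of $p$, then no polynomial-time estimator improves this rate by a power of $p$. Without computational constraints, the minimax risk is $r(K)$ up to a logarithmic factor. Under the conjecture, and at the level of exponents, efficient computation therefore costs a factor $p$ in the number of groups. The ordinary planted clique conjecture already implies a gap in part of the parameter range.

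KEYWORDS: Computational lower bound; Forward selection; Gaussian graphical model; Minimax rate; Planted clique; Spectral norm

## 1. INTRODUCTION

The zeros of a Gaussian precision matrix describe the conditional independence graph of the variables. In the spectral norm, a single sparse precision matrix can be estimated well by convex programming (Yuan (2010); Cai, Liu and Luo (2011); Cai, Liu and Zhou (2016)). With $m$ observations, bounded eigenvalues and maximum degree $d\le\sqrt p$, the optimal error is $d/\sqrt m$ up to logarithmic factors.

Data often come from several tissues or disease states whose graphs largely agree. Joint estimators for this situation were proposed by Guo, Levina, Michailidis et al. (2011), Danaher, Wang and Witten (2014), Lee and Liu (2015) and, recently, Bhowal, Paul, Basak et al. (2026). Ren, Kang, Fan et al. (2019) obtained optimal tests of whether an edge is absent from every group.

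Our starting point is Cai, Li, Liu et al. (2016), who set out to show that a tractable joint estimator converges faster than separate estimation. Their theory assumes $K=o(\log p)$. Their operator-norm result concerns a matrix whose entries are errors already aggregated over the groups. Their simulations report a different quantity, the average of the $K$ spectral-norm errors. There the joint method improves graph recovery substantially but changes this error little.

This suggests a question. A known graph would reduce the spectral-norm error from $d/\sqrt m$ to about $\sqrt{d/m}$ (Lemma 2). How many groups does a tractable method need to realize that gain?

We answer it for independent Gaussian groups with bounded eigenvalues. The table gives $m$ times the squared optimal risk when $d\le\sqrt p$ and $m\ge d^2$. The middle column holds up to logarithmic factors. The last column is attained up to logarithmic factors. For power-law growth of $d$, $K$ and $m$, it cannot be improved by a power of $p$ if the hypergraph planted clique conjecture is true.

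| Number of groups | All estimators | Polynomial time |
|---|---|---|
| $K\le p/d^2$ | $d^2$ | $d^2$ |
| $p/d^2\le K\le p$ | $d\sqrt{p/K}$ | $d^2$ |
| $p\le K\le p^2/d^2$ | $d$ | $d^2$ |
| $p^2/d^2\le K\le p^2$ | $d$ | $dp/\sqrt K$ |
| $K\ge p^2$ | $d$ | $d$ |

In the third row the data are as informative as knowing the graph. Yet, under the conjecture, no efficient method beats separate estimation by a power of $p$. The obstacle is created by joint estimation, since there is no such gap for one group.

Reductions from planted clique are known for sparse principal components and related problems (Berthet and Rigollet (2013); Ma and Wu (2015); Gao, Ma and Zhou (2017); Brennan and Bresler (2019)). Hypergraph versions have been used for tensors (Zhang and Xia (2018); Brennan and Bresler (2020); Luo and Zhang (2022)). Agterberg (2026) finds a computational gap for low-rank matrices with a common subspace. We borrow two devices from this literature: converting bits to Gaussians, and mixing rows at random to create a covariance spike. The additional step here is to hide one hard instance among simulated decoys, so that a guarantee averaged over all groups must apply to the hidden instance.

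Section 2 constructs the estimators, Section 3 states the results, and Section 4 discusses their scope. The proofs follow the references.

## 2. METHODOLOGY

For a vector, $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ are the Euclidean, $\ell_1$ and maximum norms. For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, $\|\cdot\|_1$ the largest absolute column sum, and $|\cdot|_\infty$ the largest absolute entry. The columns of $A$ indexed by $S$ form $A_S$. The set of unit vectors with at most $s$ nonzero entries is $\mathcal V_s$. Let $p\ge3$, $\ell=\log p$ and $\Lambda=\log(pm)$.

Fix $M>1$, and let $\mathcal B$ be the set of symmetric $p\times p$ matrices with eigenvalues in $[1/M,M]$. The map $\Pi$ symmetrizes a matrix and clips its eigenvalues to this interval. Thus $\|\Pi(A)-\Omega\|\le2\|A-\Omega\|$ for $\Omega\in\mathcal B$. Constants $c,C,C_0,C_1,\dots$ depend only on $M$ unless stated otherwise.

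Group $k$ supplies an $m\times p$ matrix $X^{(k)}$, with covariance $\Sigma^{(k)}$ and precision matrix $\Omega^{(k)}=(\omega^{(k)}_{ij})$. The union graph $G$ joins $i\ne j$ if $\omega_{ij}^{(k)}\ne0$ for some $k$. Define
$$\psi(t)=\min\{d^2,\ p,\ d+d\sqrt{p/t}\},\qquad r(t)=\min\{1,\sqrt{\psi(t)/m}\}.$$

### 2.1 Fitting on a Given Graph

For a graph $H$, let $S_j$ consist of $j$ and its neighbors. For a matrix $X$ with $m$ rows, let $F_H(X)$ have $j$th column $f_j$, which vanishes outside $S_j$ and equals
$$(m-|S_j|-1)(X_{S_j}'X_{S_j})^{-1}e_j$$
on $S_j$. Local inversion of this kind appears in Wiesel and Hero (2012).

By the inverse Wishart formula, $EF_H(X)=\Omega_H$, whose $j$th column is $(\Sigma_{S_jS_j})^{-1}e_j$ padded with zeros. If $H$ contains the graph of $\Omega$, then $\Omega_H=\Omega$.

### 2.2 The Polynomial-Time Estimator

If $m<C_1\Lambda^2\psi(K/p)$, return identity matrices. Otherwise proceed according to which term attains the minimum in $\psi(K/p)$.

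**(a) The term $p$.** Return $\Pi\{F_H(X^{(k)})\}$ with $H$ the complete graph.

**(b) The term $d^2$.** In each group, with $\hat\Sigma=X'X/m$, minimize $|w|_1$ subject to $|\hat\Sigma w-e_j|_\infty\le\lambda=C_2\sqrt{\Lambda/m}$ for each $j$. This is CLIME (Cai, Liu and Luo (2011)); take $w=e_j$ if it is infeasible. Replace the resulting matrix by a nearest symmetric matrix in $\|\cdot\|_1$ (Yuan (2010)), and apply $\Pi$.

**(c) The term $d+dp/\sqrt K$.** Let $t=\lceil C_3\Lambda\rceil$. Reserve half of each sample, and form $2t$ batches of $m_1=\lfloor m/(4t)\rfloor$ rows from the other half. For each $j$, start with $S=\emptyset$ and perform $t$ rounds, using two fresh batches per round.

1. For $i\notin S\cup\{j\}$, let $y_i$ be the residual of column $i$ after regression on the columns in $S$. Compute $z_{ik}=y_i'X_j/|y_i|$ from the first batch of group $k$, and likewise $\tilde z_{ik}$ from the second.
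2. Add to $S$ the $d$ indices with the largest $T_i=\sum_kz_{ik}\tilde z_{ik}$, or all remaining indices if there are fewer.

Call the final set $\hat S_j$. Let $\hat H$ join $i$ and $j$ when $i\in\hat S_j$ and $j\in\hat S_i$. Apply $F_{\hat H}$ to each reserved half, and then apply $\Pi$.

Procedure (c) is a form of simultaneous forward selection (Tropp, Gilbert and Strauss (2006); Das and Kempe (2011)). Multiplying statistics from independent batches removes the bias of a squared statistic. This lets the method find edges that are too weak to detect in any one group.

### 2.3 An Estimator without Computational Constraints

Use the rules above with $\psi(K)$ in place of $\psi(K/p)$, but replace (c) by the following procedure. Let $L=\lceil d+d\sqrt{p/K}\rceil$. Call $v$ *flat* if $|v|\le1$ and $|v|_\infty\le L^{-1/2}$, and put $\|A\|_{[L]}=\sup_{v\text{ flat}}|Av|$. Split each sample into halves of $m_0=\lfloor m/2\rfloor$ rows.

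**Step 1.** Let $\kappa_0=2\sqrt M$. Call a group *regular* if every submatrix of its first half with at most $2d+1$ columns has singular values in $[\sqrt{m_0}/\kappa_0,\kappa_0\sqrt{m_0}]$. Let $F_H^{(k)}$ be $F_H$ applied to the first half for regular groups, and zero for the others. Define
$$\rho(A,B)^2=\frac1K\sum_k\|A^{(k)}-B^{(k)}\|_{[L]}^2,\qquad \hat G\in\arg\min_{G_1}\max_{G_2}\rho(F_{G_1},F_{G_1\cup G_2}),$$
where $G_1$ and $G_2$ range over graphs of maximum degree at most $d$. This selection rule follows Goldenshluger and Lepski (2011). Let $\bar\Omega^{(k)}$ be a nearest point of $\mathcal B$ to $F^{(k)}_{\hat G}$ in $\|\cdot\|_{[L]}$.

**Step 2.** In each group, let $\hat\Sigma$ be the sample covariance of the second half. Return a minimizer over $A\in\mathcal B$ of
$$J(A)=\|A-\bar\Omega\|_{[L]}+\max_{v\in\mathcal V_L}\min_b\Big[|(A-\bar\Omega)v-b|+\max_{u\in\mathcal V_{2L}}u'\{v-\hat\Sigma(\bar\Omega v+b)\}\Big],$$
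where $b$ has at most $L$ nonzero entries and $|b|\le M$.

## 3. THEORETICAL PROPERTIES

We use the following conditions.

(C1). The groups are independent, and the rows of $X^{(k)}$ are independent $N(0,\Sigma^{(k)})$ vectors.

(C2). Every $\Omega^{(k)}$ lies in $\mathcal B$, and $G$ has maximum degree at most $d$, where $1\le d<p$. The values of $d$ and $M$ are known.

(C3). $d=\lfloor p^\alpha\rfloor$, $K=\lceil p^\beta\rceil$ and $m=\lceil p^\gamma\rceil$, for fixed rationals $0<\alpha<1$ and $\beta,\gamma>0$.

The risk of an estimator is
$$\mathcal R(\hat\Omega)=\sup E\,\frac1K\sum_{k=1}^K\|\hat\Omega^{(k)}-\Omega^{(k)}\|,$$
with the supremum taken over (C1) and (C2). Real arithmetic, Gaussian sampling, linear programming and eigendecomposition count as polynomial-time operations. See Ma and Wu (2015) for a discussion of finite precision.

### 3.1 Estimation Error in Polynomial Time

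**Theorem 1.** *Under (C1) and (C2), the estimator of Section 2.2 runs in polynomial time and satisfies*
$$\mathcal R(\hat\Omega)\le C\Lambda\,r(K/p).$$

For $h\ge2$ and $0<\eta<1/2$, let $\mathrm{HPC}(h,\eta)$ be the following testing problem on $n_0$ vertices. Under the null, each $h$-subset is an edge independently with probability $1/2$. Under the alternative, all $h$-subsets of a uniformly random set of $\lfloor n_0^{1/2-\eta}\rfloor$ vertices are added. A test *solves* the problem if both error probabilities tend to zero.

The hypergraph planted clique conjecture asserts that, for all fixed $h$ and $\eta$, no randomized polynomial-time test solves it (Luo and Zhang (2020)). The case $h=2$ is the ordinary planted clique conjecture.

**Theorem 2.** *Assume (C1)–(C3), fix $\epsilon>0$, and let $\hat\Omega$ be a randomized polynomial-time estimator.*

*(a) If $\mathcal R(\hat\Omega)\le p^{-\epsilon}r(K/p)$ for all large $p$, then a randomized polynomial-time test solves $\mathrm{HPC}(h,\eta)$ for some fixed $h$ and $\eta$.*

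*(b) If $\gamma<\min\{2\alpha,\,1,\,1+\alpha-\beta\}$ and $\mathcal R(\hat\Omega)\le p^{-\epsilon}$ for all large $p$, then the same conclusion holds with $h=2$.*

**Remark 1:** In (a), $h$ depends on $\epsilon$ and on the exponents in (C3). Theorems 1 and 2 thus determine the optimal polynomial-time exponent throughout (C3), provided the conjecture holds for every fixed $h$.

### 3.2 Comparison with the Minimax Rate

**Theorem 3.** *Under (C1) and (C2),*
$$c\,r(K)\le\inf_{\hat\Omega}\mathcal R(\hat\Omega)\le C\Lambda\,r(K),$$
*and the estimator of Section 2.3 attains the upper bound.*

**Corollary 1.** *Assume (C1)–(C3) with $1\le\beta\le2-2\alpha$, and the hypergraph planted clique conjecture. The minimax risk is at most $C\Lambda\sqrt{d/m}$. For every $\epsilon>0$, no randomized polynomial-time estimator has risk $O(p^{-\epsilon}\min\{1,d/\sqrt m\})$.*

This follows because $\psi(K)\asymp d$ and $\psi(K/p)\asymp d^2$ in the stated range. Similarly, Theorems 2(b) and 3 give a gap under the ordinary planted clique conjecture whenever $\beta<1$ and
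$$\alpha+(1-\beta)/2<\gamma<\min\{2\alpha,\,1,\,1+\alpha-\beta\}.$$

**Remark 2:** The lower bounds persist if all $K$ supports must be identical. Such tuples are dense in the class (C2), and the expected loss of a $\mathcal B$-valued estimator is continuous in the parameter.

## 4. DISCUSSION

The hard instances explain the exponent. The graph is a union of about $\sqrt K$ cliques of size $s$, each active in about $\sqrt K$ groups. The degree bound permits $s^2\approx\min\{d^2,pd/\sqrt K\}$. Finding a clique and its active groups is then a planted problem with three indices: groups, observations and variables. It remains hard for spikes of size nearly $s/\sqrt m$, as long as $s\ll\sqrt p$. Procedure (c) loses no more than this, up to logarithms, through the edges it misses.

The computational lower bound is conditional and identifies exponents, not logarithmic factors. We do not know whether ordinary planted clique implies all of Theorem 2(a). The results are worst-case statements, and the hard instances have edges whose strengths vary greatly across groups. Comparable edge strengths could lead to different rates. Dependent groups, which Cai, Li, Liu et al. (2016) allow, are not covered, and we have not studied numerical performance.

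## S.1. PRELIMINARY LEMMAS

We use Bernstein's inequality, Gaussian concentration and net arguments in their usual forms (Vershynin (2018)), together with four facts.

(F1). The singular values of an $m\times s$ standard Gaussian matrix, $s\le m$, lie within $\sqrt s+u$ of $\sqrt m$ with probability at least $1-2e^{-u^2/2}$.

(F2). If $\Sigma^{-1}\in\mathcal B$, $A$ is fixed with $\|A\|\le M$, and $s\ell\le m$, then $E\max_{u,v\in\mathcal V_s}|u'(\hat\Sigma-\Sigma)Av|^2\le Cs\ell/m$. This follows from Bernstein's inequality and a net.

(F3). Suppose a $p\times p$ matrix $\Gamma$ has independent standard Gaussian entries in at most $D$ fixed positions per row and column, and zeros elsewhere. Then $E\|\Gamma\|^2\le C(D+\ell)$. This follows from Theorem 3.1 of Bandeira and van Handel (2016) and concentration.

(F4). Let $Z$ be an independent copy of a centered Gaussian matrix $X$. Suppose $f(X)$ is integrable and $f$ is almost surely smooth along the path $X\sin u+Z\cos u$. For any seminorm,
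$$E\|f(X)-Ef(X)\|^2\le(\pi/2)^2E\|\dot f\|^2,$$
where $\dot f$ is the derivative of $f$ at $X$ in direction $Z$ (Pisier (1986)).

Fix a graph $H$ with $|S_j|\le D$ for all $j$, and write $F=F_H$. Define
$$\kappa(X)=\max_j\max\Big\{\frac{\sigma_{\max}(X_{S_j})}{\sqrt m},\frac{\sqrt m}{\sigma_{\min}(X_{S_j})}\Big\},\qquad Q(X)=\|F(X)\|+\frac{\|XF(X)\|_*}{\sqrt m},$$
where $\sigma_{\max},\sigma_{\min}$ are the extreme singular values and $\|A\|_*=\max_i\|A_{S_i}\|$. Note that $\kappa\ge1$.

**Lemma 1.** *Whenever $F(X)$ and $F(Y)$ are defined,*
$$\|F(X)-F(Y)\|_F\le\kappa(X)^3\,Q(Y)\,\|X-Y\|_F/\sqrt m.$$

*Proof.* Put $Z=X-Y$. The vectors $X_{S_j}'Xf_j(X)$ and $Y_{S_j}'Yf_j(Y)$ are equal, so
$$X_{S_j}'X\{f_j(X)-f_j(Y)\}=-X_{S_j}'Zf_j(Y)-Z_{S_j}'Yf_j(Y).$$
With $\kappa=\kappa(X)$, this gives
$$|f_j(X)-f_j(Y)|\le\frac{\kappa^3}{\sqrt m}|Zf_j(Y)|+\frac{\kappa^2}{m}|Z_{S_j}'Yf_j(Y)|.$$
We have $\sum_j|Zf_j(Y)|^2\le\|Z\|_F^2\|F(Y)\|^2$. Since $i\in S_j$ if and only if $j\in S_i$, we also have
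$$\sum_j|Z_{S_j}'Yf_j(Y)|^2=\sum_i\sum_{j\in S_i}\{Z_i'Yf_j(Y)\}^2\le\|Z\|_F^2\|YF(Y)\|_*^2.$$
The triangle inequality completes the proof. □

**Lemma 2.** *Let $X$ have independent $N(0,\Omega^{-1})$ rows with $\Omega\in\mathcal B$, and let $m\ge C_0(D+\ell)$. Whether or not $H$ contains the graph of $\Omega$,*
$$E\|F(X)-\Omega_H\|^2\le C(1+\|\Omega_H\|^2)\frac{D+\ell}m,\qquad EQ(X)^2\le C(1+\|\Omega_H\|^2).$$

*Proof.* Write $\varepsilon^2=(D+\ell)/m$. Almost surely each $[X_{S_j},Z_{S_j}]$ has full column rank, so (F4) applies to $F(X)$ and $XF(X)$.

Given $X$, the derivative $\dot F$ is a centered Gaussian matrix supported on $\{(i,j):i\in S_j\}$. By Lemma 1, its entries have joint covariance at most $\tau^2I$, where $\tau^2=M\kappa^6Q^2/m$. Adding an independent centered Gaussian matrix turns $\dot F$ into $\tau\Gamma$, with $\Gamma$ as in (F3). By Jensen's inequality, we may replace $\dot F$ by $\tau\Gamma$ when bounding the expectation of a squared seminorm. Hence
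$$E\|F-\Omega_H\|^2\le C\varepsilon^2E(\kappa^6Q^2).\tag{S1}$$

The matrix $XF(X)$ is odd in $X$ and so has mean zero. Its derivative is $ZF+X\dot F$. By (F1), $E_Z\|ZF\|_*^2\le Cm\|F\|^2$.

For a unit vector $a$ indexed by $S_i$, the Gaussian vector $X\Gamma_{S_i}a$ has covariance $\sum_{j\in S_i}a_j^2X_{S_j}X_{S_j}'$. This matrix has norm at most $\kappa^2m$ and trace at most $\kappa^2mD$. Concentration, a net of size $5^D$ and a union bound over $i$ give $E_\Gamma\|X\Gamma\|_*^2\le C\kappa^2m(D+\ell)$. Combining these bounds with (F4) and (S1),
$$EQ^2\le C\|\Omega_H\|^2+C\varepsilon^2E(\kappa^8Q^2).\tag{S2}$$

It remains to remove $\kappa$. By (F1), $P(\kappa>\kappa_0)\le2pe^{-m/32}$. The bounds $|f_j|\le\kappa^2$ and $|Xf_j|\le\kappa^3\sqrt m$ give $Q\le2\sqrt p\,\kappa^3$. Bounding the norms of a Wishart matrix and its inverse by their traces, which are sums of chi-squared and inverse chi-squared variables, gives $E\kappa^{28}\le Cp^{15}$.

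Thus $EQ^2<\infty$, and Cauchy–Schwarz gives $E(\kappa^8Q^2)\le\kappa_0^8EQ^2+1$ for large $C_0$. Since $\varepsilon^2\le1/C_0$, the last term of (S2) can be absorbed on the left. Substituting in (S1) finishes the proof. □

The next lemma contains the reduction. Fix integers $a_1\ge0$ and $a_2,a_3\ge1$, let $h=a_1+a_2+a_3$, and fix $\eta\in(0,1/2)$. In an instance of $\mathrm{HPC}(h,\eta)$, take $h$ disjoint parts of $n=\lfloor n_0/h\rfloor$ vertices. Let $k_0\asymp n^{1/2-\eta}$ be the expected number of clique vertices in one part.

Call $(s_1,s_2,s_3)$ *admissible* if each $s_i$ is a product of $a_i$ integers from $[k_0/2,2k_0]$. There are at most $n^h$ admissible triples. Put
$$n_i=n^{a_i},\qquad\nu=1/\log n,\qquad\theta=\nu^2s_2s_3/(9n_2).$$

**Lemma 3.** *Let $p=p(n)$ be polynomial-time computable with $\log p\asymp\log n$, and assume (C3). Suppose that, uniformly over admissible triples,*

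*(i) $n_1\le K/2$, $n_2\ge2m$ and $n_3\le p$;*

*(ii) $Ks_3^2/(s_1p)+s_3\log p=o(d)$;*

*(iii) $\theta\to0$ and $m\theta^2/\log p\to\infty$.*

*If a randomized polynomial-time estimator has risk $\mathcal R=o(\theta)$, uniformly over these triples, then a randomized polynomial-time test solves $\mathrm{HPC}(h,\eta)$.*

*Proof.* **Step 1: a Gaussian array.** Keep the edge indicators with one vertex in each part. Merge the first $a_1$, the next $a_2$ and the last $a_3$ indices, to obtain an $n_1\times n_2\times n_3$ array. Under the null it consists of independent fair bits. Under the alternative the same holds, except that it equals one on a product set $U_1\times U_2\times U_3$. By Chebyshev's inequality, the sizes $s_i=|U_i|$ are admissible with probability tending to one.

We convert the bits as in Ma and Wu (2015). Let $\phi_0$ be the standard normal density, and let $\phi^*$ be the $N(\nu,1)$ density conditioned on $(-\infty,\nu^{-1}\log(3/2)]$. For large $n$, $\phi^*\le2\phi_0$. By rejection sampling, replace each one by a draw from $\phi^*$ and each zero by a draw from $2\phi_0-\phi^*$.

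A fair bit becomes exactly standard normal. A planted one becomes $N(\nu,1)$ up to total variation $e^{-c\log^2n}$. Under the alternative, the array $W$ is therefore within total variation $o(1)$ of $\nu1_{U_1}\otimes1_{U_2}\otimes1_{U_3}$ plus standard Gaussian noise.

**Step 2: Gaussian samples.** This step adapts the random rotations of Brennan and Bresler (2019). For each $n_2\times n_3$ slice $W_k$, draw a $2m\times n_2$ matrix $A$ with independent $N(0,1/(9n_2))$ entries, and a standard Gaussian $2m\times n_3$ matrix $Z$. Output
$$AW_k+(I-AA')^{1/2}Z$$
if $\|A\|\le1$, and output $Z$ otherwise. By (F1), the second case has probability at most $2e^{-n_2/2}$.

Under the null the output is exactly standard Gaussian. Under the alternative, given $A$ with $\|A\|\le1$, it equals $\nu1\{k\in U_1\}(A1_{U_2})1_{U_3}'$ plus standard Gaussian noise. The vector $A1_{U_2}$ has independent $N(0,s_2/(9n_2))$ entries.

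Pad the outputs with noise to $p$ columns, and apply one uniformly random permutation to the columns of all outputs. Call the results the *test groups*. For an $s_3$-set $V$, write $\Sigma_V=I+\theta1_V1_V'/s_3$.

Under the alternative, up to total variation $o(1)$, the test groups are independent samples of size $2m$ given a uniformly random $s_3$-set $V_1$. Exactly $s_1$ of them have covariance $\Sigma_{V_1}$, and the rest have covariance $I$. We work with this ideal law from now on.

**Step 3: decoys and the test.** Do the following for every admissible triple. Let $B=\lfloor K/(2s_1)\rfloor$, and draw independent uniform $s_3$-sets $V_2,\dots,V_B$. For each $b\ge2$, simulate $s_1$ groups with covariance $\Sigma_{V_b}$. Add the test groups, and add groups with covariance $I$ until there are $K$ in all. Condition (i) makes this possible.

Permute the groups uniformly and run the estimator on their first $m$ rows. For each test group $k$, let $w_k$ be a unit eigenvector for the smallest eigenvalue of the symmetrized estimate. Reject the null if, for some triple and some test group, the mean of $(w_k'x)^2$ over the remaining $m$ rows $x$ exceeds $1+\theta/5$. The procedure runs in polynomial time.

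**Step 4: the null.** The remaining rows of a test group are standard Gaussian and independent of $w_k$. The rejection probability is at most $n^hK\max e^{-cm\theta^2}$, with the maximum over admissible triples. This tends to zero by (iii).

**Step 5: the alternative.** Consider the correct triple. Label a group $b$ if it was generated from $\Sigma_{V_b}$, and $0$ if its covariance is $I$. The sets $V_1,\dots,V_B$ are independent and uniform. The labels are uniformly arranged, with $s_1$ copies of each positive label. The joint law of the sets, labels and data is thus invariant under permutations of $\{1,\dots,B\}$.

We have $\Sigma_V^{-1}=I-\theta(1+\theta)^{-1}1_V1_V'/s_3$, which lies in $\mathcal B$ for large $n$ and whose graph is the clique on $V$. The number of sets containing a given vertex is binomial with mean $Bs_3/p$. By the Chernoff bound, with probability at least $1-1/p$ no vertex lies in more than $6Bs_3/p+2\log_2p$ sets. Call this event $\mathcal D$. By (ii), the union graph has maximum degree at most $d$ on $\mathcal D$.

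The event $\mathcal D$ is symmetric in the sets, and the risk bound applies on it. Therefore
$$E\Big[1_{\mathcal D}\,\frac1{s_1}\sum_{k\text{ with label }1}\|\hat\Omega^{(k)}-\Omega^{(k)}\|\Big]\le\frac{K\mathcal R}{Bs_1}\le4\mathcal R=o(\theta).$$
With probability tending to one, some group with label 1 has error at most $\theta/10$. For the first such group,
$$w_k'\Omega^{(k)}w_k\le(1+\theta)^{-1}+\theta/5\le1-2\theta/5,$$
and so $w_k'\Sigma^{(k)}w_k\ge1+2\theta/5$. Given the parameters, the choice of $k$ and $w_k$ is independent of the remaining rows. The test thus rejects with conditional probability at least $1-e^{-cm\theta^2}$. □

## S.2. PROOFS OF THEOREMS

*Proof of Theorem 1.* If $m<C_1\Lambda^2\psi(K/p)$, the bound holds because the loss is at most $M$. Assume otherwise, with $C_1$ chosen large after $C_2$ and $C_3$. Since the estimates lie in $\mathcal B$, events of probability $1/m$ can be ignored. Case (a) follows from Lemma 2 with $D=p$.

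**Case (b).** By Bernstein's inequality, $|\hat\Sigma-\Sigma|_\infty\le\lambda$ and $|\hat\Sigma\Omega-I|_\infty\le\lambda$ with probability at least $1-1/m$. The true columns are then feasible. The error $\delta$ in any column satisfies $|\delta|_1\le2\sqrt{d+1}\,|\delta|$ and $|\hat\Sigma\delta|_\infty\le2\lambda$. Hence
$$\frac{|\delta|_1^2}{4(d+1)M}\le\delta'\Sigma\delta\le2\lambda|\delta|_1+\lambda|\delta|_1^2.$$
Since $8(d+1)M\lambda\le1$, we get $|\delta|_1\le Cd\lambda$. Symmetrization at most doubles the error in $\|\cdot\|_1$, and $\|A\|\le\|A\|_1$ for symmetric $A$. The risk is at most $Cd\sqrt{\Lambda/m}$.

**Case (c).** Fix $j$ and a round, and condition on the earlier batches, so that $S$ is fixed. Note that $|S|\le td\le m_1/2$. In group $k$, let
$$g_{ik}=\operatorname{Cov}(X_i,X_j\mid X_S),\qquad v_{ik}=\operatorname{Var}(X_i\mid X_S).$$
Gaussian regression shows that $z_{ik}$ is distributed as
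$$g_{ik}v_{ik}^{-1/2}\chi_{m_1-|S|}+\sigma_{ik}\xi,$$
where $\xi$ is standard normal, independent of the chi variable, and $\sigma_{ik}^2\le M$. Its mean $\mu_{ik}$ satisfies $\mu_{ik}^2\asymp m_1g_{ik}^2$, and $z_{ik}-\mu_{ik}$ has sub-Gaussian norm at most $C$.

Expand $T_i$ around the means. Apply the sub-Gaussian bound to the linear terms and Bernstein's inequality to the products. With probability at least $1-1/m$, simultaneously over $i$, $j$ and the rounds,
$$\Big|T_i-\sum_k\mu_{ik}^2\Big|\le\frac12\sum_k\mu_{ik}^2+C\Lambda\sqrt K.$$
Let $A$ be the set added in this round, and let $N$ be the set of neighbors of $j$ in $G$ outside $S$. Since $A$ maximizes the sum of the $T_i$ among sets of its size, and $|N|\le|A|$,
$$\sum_k\sum_{i\in A}g_{ik}^2\ge c\sum_k\sum_{i\in N}g_{ik}^2-Cd\Lambda\sqrt K/m_1.\tag{S3}$$

Define $\mathcal E_k(S)=\operatorname{Var}(X_j\mid X_S)-1/\omega^{(k)}_{jj}$. For the moment suppress $k$. Let $V$ be the conditional covariance, given $X_S$, of the variables outside $S\cup\{j\}$. Its eigenvalues lie in $[1/M,M]$. On those variables put $b_i=-\omega_{ij}/\omega_{jj}$.

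Then $b$ is supported on $N$, $g=Vb$ and $\mathcal E(S)=b'Vb$. It follows that $|b|^2\le M\mathcal E(S)$ and $\mathcal E(S)\le|b||g_N|$. Hence
$$|g_N|^2\ge\mathcal E(S)/M,\qquad\mathcal E(S)-\mathcal E(S\cup A)=g_A'V_{AA}^{-1}g_A\ge|g_A|^2/M.$$
Together with (S3), these give
$$\sum_k\mathcal E_k(S\cup A)\le(1-c)\sum_k\mathcal E_k(S)+Cd\Lambda\sqrt K/m_1.$$
Initially the sum is at most $KM$. For large $C_3$, after $t$ rounds,
$$\frac1K\sum_k\sum_{i\notin\hat S_j\cup\{j\}}(\omega_{ij}^{(k)})^2\le\frac{M^3}K\sum_k\mathcal E_k(\hat S_j)\le\frac C{pm}+\frac{Cd\Lambda^2}{m\sqrt K}.\tag{S4}$$

A pair absent from $\hat H$ was omitted by at least one of its endpoints. The squared off-diagonal entries outside $\hat H$ therefore total, on average over groups, at most twice the sum of (S4) over $j$. For any set $S\ni j$,
$$\Sigma_{SS}^{-1}e_j=\omega_{S,j}+\Sigma_{SS}^{-1}\Sigma_{SS^c}\,\omega_{S^c,j}.$$
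So column $j$ of $\Omega_{\hat H}-\Omega$ has norm at most $(1+M^2)|\omega_{S_j^c,j}|$. Consequently
$$\frac1K\sum_k\|\Omega^{(k)}_{\hat H}-\Omega^{(k)}\|_F^2\le\frac Cm+\frac{Cpd\Lambda^2}{m\sqrt K}.$$

The graph $\hat H$ has degree at most $td$ and is independent of the reserved data. Conditionally on $\hat H$, Lemma 2 gives
$$E\|F_{\hat H}-\Omega^{(k)}\|^2\le Cd\Lambda/m+C\|\Omega^{(k)}_{\hat H}-\Omega^{(k)}\|_F^2.$$
Averaging over $k$ and applying Jensen's inequality yields $\mathcal R^2\le C\Lambda^2(d+dp/\sqrt K)/m$. □

*Proof of Theorem 2.* Here constants may also depend on $\epsilon$ and the exponents. We use the lower bound of Theorem 3, whose proof below is independent of this one.

**(a)** Let $\tau=\min\{\gamma,1,2\alpha,1+\alpha-\beta/2\}$ and $\tau_0=\min\{\alpha,\gamma\}$. Then $m\,r(K/p)^2\asymp p^{\max(\tau,\tau_0)}$, while Theorem 3 gives $m\mathcal R^2\ge cp^{\tau_0}$. The hypothesis therefore forces
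$$\tau\ge\tau_0+2\epsilon,\qquad\mathcal R\le Cp^{(\tau-\gamma)/2-\epsilon}.$$
Choose an integer $q\ge\max\{8/\epsilon,2/\beta\}$. Set $p=n^q$ and
$$a_1=\lfloor q\beta\rfloor-1,\qquad a_2=\lfloor q\gamma\rfloor+2,\qquad a_3=\lfloor q\tau\rfloor-2,\qquad\eta=1/(2h).$$
Then
$$n_1\in[p^\beta n^{-2},p^\beta n^{-1}],\qquad n_2\in[p^\gamma n,p^\gamma n^2],\qquad n_3\in[p^\tau n^{-3},p^\tau n^{-2}],$$
which gives (i) of Lemma 3. Every admissible triple satisfies $c\sqrt{n_i/n}\le s_i\le\sqrt{n_i}$ for large $n$. Hence
$$\frac{Ks_3^2}{s_1p}\le Cp^{\beta/2+\tau-1}n^{-1/2}\le Cdn^{-1/2},\qquad s_3\le p^{\tau/2}/n\le Cd/n,$$
which gives (ii). Also $\theta\le\sqrt{n_3/n_2}\to0$, and for large $n$,
$$\theta\ge c\nu^2n^{-1}\sqrt{n_3/n_2}\ge p^{(\tau-\gamma)/2}n^{-4}\ge p^{(\tau-\gamma-\epsilon)/2}.$$
Thus $m\theta^2\ge p^\epsilon$ and $\mathcal R=o(\theta)$. Lemma 3 applies.

**(b)** Take $a_1=0$ and $a_2=a_3=1$. Let $p$ be the largest integer with $2\lceil p^\gamma\rceil\le n$, so that $n\asymp m$. Now $n_1=s_1=1$, $n_2=n_3=n$ and $s_3^2\le n$. The assumption on $\gamma$ gives (i) and (ii). Moreover $\theta\asymp\nu^2n^{-2\eta}$. Choosing $\eta<\min\{1/8,\epsilon/(4\gamma)\}$ gives (iii) and $\mathcal R=o(\theta)$. □

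*Proof of Theorem 3.* **Upper bound.** The first part of the proof of Theorem 1 covers every case except the procedure of Section 2.3. There $m\ge cC_1\Lambda^2L$. By (F1) and a union bound, each group is regular with probability at least $1-1/m$.

Fix $H=G\cup G_2$, where $G_2$ has degree at most $d$. By Lemma 2 and Markov's inequality, the set
$$\mathcal T_k=\big\{Y:\ Q(Y)\le C,\ \|F_H(Y)-\Omega^{(k)}\|\le C\sqrt{(d+\ell)/m}\big\}$$
contains the first half of sample $k$ with probability at least $1/2$. Let $\delta_k(H)$ be the Frobenius distance from that half to $\mathcal T_k$. Gaussian isoperimetry gives $P(\delta_k>\sqrt M\,u)\le e^{-u^2/2}$, so $E\exp\{\delta_k^2/(4M)\}\le2$.

There are at most $p^{pd}$ choices of $G_2$. By independence of the groups and Jensen's inequality,
$$E\max_H\sum_k\delta_k(H)^2\le4M(K\log2+pd\ell).$$

A matrix with at most $2d+1$ nonzero entries per row satisfies $\|A\|_{[L]}\le\sqrt{(2d+1)/L}\,\|A\|_F$, by Cauchy–Schwarz. Lemma 1 therefore shows that every regular group satisfies
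$$\|F_H^{(k)}-\Omega^{(k)}\|_{[L]}^2\le C\,\frac{d+\ell}m+C\,\frac dL\,\frac{\delta_k(H)^2}m.$$
The other groups have error at most $M$. Let $W=\max_{G_2}\rho(F_{G\cup G_2},\Omega)$. Since $d^2p/K\le L^2$, we obtain $EW^2\le CL\ell/m$.

The selection criterion at $G_1=G$ is at most $2W$. Hence $\rho(F_{\hat G},F_{\hat G\cup G})\le2W$, so $\rho(F_{\hat G},\Omega)\le3W$ and
$$\rho(\bar\Omega,\Omega)\le6W.\tag{S5}$$

Now fix a group and condition on all the first halves. Put $\Delta=\Omega-\bar\Omega$ and $\varepsilon=\|\Delta\|_{[L]}$. For a unit vector $v$, let $b$ keep the $L$ largest entries of $\Delta v$ in absolute value, and let $w=\Delta v-b$. We claim that $|w|\le\varepsilon$.

Suppose $w\ne0$. If $|w|\ge\sqrt L|w|_\infty$, take $u=w/|w|$. Otherwise take $u=\operatorname{sign}(b)/\sqrt L$. In both cases $u$ is flat and $u'\Delta v\ge|w|$. Since $\Delta$ is symmetric, $u'\Delta v\le|\Delta u|\le\varepsilon$, which proves the claim.

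Let $\zeta$ be the maximum of $|u'(\hat\Sigma-\Sigma)Av|$ over $u,v\in\mathcal V_{2L}$ and $A\in\{I,\bar\Omega\}$. By (F2), $E\zeta^2\le CL\ell/m$. The identity
$$v-\hat\Sigma(\bar\Omega v+b)=\Sigma w-(\hat\Sigma-\Sigma)(\bar\Omega v+b)$$
shows that $J_0:=J(\Omega)\le C(\varepsilon+\zeta)$. The estimator also satisfies $J(\hat\Omega)\le J_0$.

For $v\in\mathcal V_L$, let $b_1$ and $b_2$ be the inner minimizers in $J(\Omega)$ and $J(\hat\Omega)$. Then $u'\hat\Sigma(b_1-b_2)\le2J_0$ for all $u\in\mathcal V_{2L}$. If $\zeta\le1/(2M)$, taking $u$ proportional to $b_1-b_2$ gives $|b_1-b_2|\le4MJ_0$. Hence $|(\hat\Omega-\Omega)v|\le CJ_0$.

For flat $v$, the first term of $J$ gives $|(\hat\Omega-\Omega)v|\le2J_0$. Every unit vector is a flat vector plus an $L$-sparse vector of norm at most one, so $\|\hat\Omega-\Omega\|\le CJ_0$. If instead $\zeta>1/(2M)$, the error is at most $M\le2M^2\zeta$. In either case it is at most $C(\varepsilon+\zeta)$. Averaging over groups and using (S5) gives $\mathcal R^2\le CL\ell/m$.

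**Lower bound.** We use the row-wise mixture method of Cai and Zhou (2012) and Cai, Liu and Zhou (2016). Let
$$x=\max\Big\{1,\Big\lfloor\tfrac12\min\{d,\ p/d,\ \sqrt{p/K}\}\Big\rfloor\Big\},$$
so that $dx\ge c\psi(K)$. Give each group $x^2$ *hub* vertices and $\lceil dx/2\rceil$ *leaf* vertices as follows.

If $x=1$, all groups use the same hub and leaves. If $x\ge2$, take disjoint hub sets from the first $\lfloor p/2\rfloor$ vertices, and assign the other vertices cyclically as leaves. This is possible because $4Kx^2\le p$ and $dx\le p/2$. Each leaf then serves at most $\lceil d/(2x)\rceil$ groups.

Independently in each group, choose for every leaf $i$ a set $T_i$ of $x$ hubs. Choose these sets uniformly subject to each hub lying in at most $d$ of them. Draw independent fair bits $\xi_i$ and put
$$\Omega=I+\theta\sum_i\xi_i(e_i1_{T_i}'+1_{T_i}e_i'),\qquad\theta^2=c_0\min\{1/m,\ 1/(dx)\}.$$
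The union graph has degree at most $d$. The leaf-by-hub block has norm at most $\theta\sqrt{dx}\le\sqrt{c_0}$, so $\Omega\in\mathcal B$ for small $c_0$.

Fix a group and a leaf $i$, and condition on all parameters except $(\xi_i,T_i)$. Fewer than $x^2/2$ hubs already lie in $d$ of the other sets. The set $T_i$ is uniform among the $x$-subsets of the remaining hubs.

Let $P_0$ and $P_1$ be the conditional laws of this group's data for $\xi_i=0$ and $\xi_i=1$. Let $B$ be the leaf-by-hub block under $P_0$. The hub covariance under $P_0$ is
$$V=(I-B'B)^{-1}=\sum_{j\ge0}(B'B)^j.$$
It has nonnegative entries and row sums at most 2.

For independent copies $T,\tilde T$ of $T_i$, put
$$a=\theta^21_T'V1_T,\qquad\tilde a=\theta^21_{\tilde T}'V1_{\tilde T},\qquad b=\theta^21_T'V1_{\tilde T}.$$
All three lie in $[0,2x\theta^2]$. Let $\mu=m\theta^2\le c_0\le1/16$. Gaussian integration and Schur complements give
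$$1+\chi^2(P_1,P_0)=E\Big\{\frac{(1-a)(1-\tilde a)}{1-a-\tilde a-2b}\Big\}^{m/2}\le Ee^{m(2b+a\tilde a)}\le e^\mu\,Ee^{2\mu1_T'V1_{\tilde T}}.$$

Given $\tilde T$, the vector $y=V1_{\tilde T}$ has entries in $[0,2]$ with sum at most $2x$. By Theorem 4 of Hoeffding (1963), the expectation of a convex function of a sum sampled without replacement is at most its value under sampling with replacement. Therefore
$$Ee^{2\mu1_T'y}\le\Big\{1+\frac2{x^2}\sum_j(e^{2\mu y_j}-1)\Big\}^x\le\exp\{2(e^{4\mu}-1)\}.$$
For small $c_0$ we get $\chi^2(P_1,P_0)\le1/4$. The other groups carry no information about $\xi_i$, so any estimator of $\xi_i$ errs with probability at least $3/8$.

Let $\mathbf 1$ be the indicator of the group's hubs. Then $(\Omega\mathbf 1)_i=\xi_ix\theta$. Estimate $\xi_i$ by rounding $(\hat\Omega\mathbf 1)_i/(x\theta)$ to $\{0,1\}$, and let $f$ be the fraction of errors. Then
$$\|\hat\Omega-\Omega\|^2\ge|(\hat\Omega-\Omega)\mathbf 1|^2/x^2\ge dx\theta^2f/8.$$
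Since $\sqrt f\ge f$ and $Ef\ge3/8$, every group has Bayes risk at least $c\theta\sqrt{dx}\ge c\,r(K)$. □
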